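\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lsym}{\mathcal{L}^*_{\rm sym}}
\newcommand{\BG}{\textsf{BG}-0}
\newcommand{\NM}{\mathsf{NSGDM}}
\newcommand{\NS}{\mathsf{NSTORM}}

\title{\textbf{One Bound for Six Regimes: A Short Analysis of Normalized Methods under Blum--Gladyshev Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Blum--Gladyshev (\BG) model, the variance of a stochastic gradient may be as large as a quadratic function of the distance travelled. Upadhyay, Fazla and Hashemi proved that, in this model, normalized momentum finds an $\varepsilon$-stationary point with $\Ocal(\varepsilon^{-6})$ oracle calls, and that normalized STORM needs between $\Ocal(\varepsilon^{-4})$ and $\Ocal(\varepsilon^{-5})$ calls, depending on the smoothness class. Their proof handles six regimes through five separate master bounds and relies on earlier structural results for generalized smooth functions. We derive all six guarantees from one inequality with a short, self-contained proof. The argument has two lemmas: a self-bounding estimate for the Lipschitz constant on a segment, and a scalar recursion for the Huber function of the estimator error. The algorithms and schedules are unchanged, every originally admissible parameter is covered, and no constant is larger.
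\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x):=\E_\xi[f(x;\xi)],
\end{equation}
with $f$ differentiable and possibly nonconvex. A method is judged by the number of stochastic first-order oracle (SFO) calls it needs to output a point $\widehat x$ with $\E\|\nabla f(\widehat x)\|\le\varepsilon$.

With bounded variance, this number is $\Theta(\varepsilon^{-4})$ for smooth objectives and $\Theta(\varepsilon^{-3})$ under mean-square smoothness~\cite{arjevani}. The \BG\ model~\cite{blum,gladyshev,alacaoglu} only bounds the variance at $x$ by $B^2\|x-x^0\|^2+G^2$, and the two complexities then rise to $\Theta(\varepsilon^{-6})$ and $\Theta(\varepsilon^{-4})$~\cite{fazla}. Upadhyay, Fazla and Hashemi~\cite{ufh} showed that normalized momentum ($\NM$) and normalized STORM ($\NS$) attain these orders. They also treated the generalized smooth classes of Chen et al.~\cite{chen}, in which the local Lipschitz constant is $L_0+L_1\|\nabla f\|^\alpha$. Their main result consists of two theorems with three smoothness regimes each. This paper gives a single proof of all six statements.

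\textbf{Where is the difficulty?} Noise growth is the easy part: as observed in~\cite{ufh}, $k$ normalized steps of length $\gamma$ stay within distance $k\gamma$ of $x^0$. Most of the work comes from two features of generalized smoothness. First, its definition involves the largest gradient on a segment, and in the stochastic version this maximum lies inside an expectation. The proof in~\cite{ufh} removes the maximum with four estimates from~\cite{chen}, and then follows each through its own descent and error analysis. Second, the noise that STORM injects in a step grows with $\|\nabla f(x^k)\|$. Exploiting cancellation in that noise calls for second moments, whereas normalized descent controls first moments of the gradient.

\textbf{Linearizing the assumption.} We start from any pair $a,b\ge0$ such that
\begin{equation}\label{eq:ab}
L_0+L_1t^\alpha\le a+bt\qquad\text{for all }t\ge0.
\end{equation}
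The Lipschitz constant $\ell$ on a step of length $\gamma$ is at most $a$ plus $b$ times the largest gradient on the step. That gradient exceeds the initial one by at most $\gamma\ell$. This is a linear inequality for $\ell$, and it also holds in mean square. The exponent $\alpha$ plays no further part until a schedule is substituted at the very end.

\textbf{One potential for both moments.} We measure the estimator error with the Huber function $h$. Since $h(\sqrt{\cdot}\,)$ is concave, centered noise enters through its variance. Since $h$ is $1$-Lipschitz, bias and gradient-dependent noise enter through their first moments. A one-step recursion therefore controls both estimators.

\subsection{Contributions}
Our contribution is the proof. The methods, schedules and rates are those of~\cite{ufh}.
\begin{itemize}[leftmargin=*,label={}]
\item \textbf{Q1. Do the six regimes need separate arguments?}

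No. Let $\eta$ be the momentum parameter, $N$ the initial batch size and $T$ the number of steps. If $\rho:=b\gamma/\eta<1/4$, Theorem~\ref{thm:master} gives
\begin{equation}\label{eq:master}
(1-4\rho)\,\E\|\nabla f(\widehat x)\|\le
\frac{\Delta}{\gamma T}+\frac{2\sigma_0}{\eta T\sqrt N}
+2\sqrt\eta\Big(G+\frac{B\gamma T}{\sqrt3}\Big)+\frac{5a\gamma}{2\eta^{\nu}},
\end{equation}
with $\nu=1$ for $\NM$ and $\nu=1/2$ for $\NS$. Here $\Delta$ is the initial gap and $\sigma_0^2$ the initial variance. Each regime follows by substitution.

\item \textbf{Q2. Is any theory of generalized smooth functions needed?}

No. We work from the definition, using the inequalities of Jensen and Minkowski and monotone convergence. No differential inequality is solved, and gradients are never compared with optimality gaps.

\item \textbf{Q3. Does the shorter proof give a weaker result?}

No. Theorems~\ref{thm:nsgdm} and~\ref{thm:nstorm} imply Theorems 1 and 2 of~\cite{ufh} term by term, for every horizon. This includes the explicit constants $\Lambda_\alpha$ and $\Phi_\alpha$ defined in the appendices of that paper.
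\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Ours is given in full in Appendices~\ref{app:master} and~\ref{app:rates}.

\begin{table}[t]
\centering\small
\caption{Ingredients used to prove the six guarantees.}\label{tab:compare}
\vskip 0.05in
\begin{tabular}{@{}lll@{}}
\toprule
& \textbf{Upadhyay et al.~\cite{ufh}} & \textbf{This paper}\\
\midrule
Descent inequalities & five & one\\
Master bounds & five & one\\
Segment maximum & four estimates imported from~\cite{chen} & Lemma~\ref{lem:segment}\\
Estimator error & three unrolled recursions, martingale splitting & Lemma~\ref{lem:huber}\\
Accumulated optimality gaps & extra recursion, with a lemma from~\cite{khirirat} & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Distance-dependent variance.} The noise condition goes back to Blum~\cite{blum} and Gladyshev~\cite{gladyshev}, and Alacaoglu et al.~\cite{alacaoglu} relate it to other variance assumptions. Fazla et al.~\cite{fazla} prove the nonconvex lower bounds and match them with growing batches. Wu~\cite{wu} recently gave a short proof that ordinary SGD also attains $\Ocal(\varepsilon^{-6})$. That result assumes a globally Lipschitz gradient and a stepsize restricted in terms of $B$, and it does not cover the methods studied here. To our knowledge, the proof in~\cite{ufh} is the only earlier proof of the six guarantees.

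\textbf{Normalization under generalized smoothness.} Gradient-dependent smoothness was proposed by Zhang et al.~\cite{zhang}. Our descent step is that of Cutkosky and Mehta~\cite{mehta}. Moving the gradient-dependent part of the error to the left side of the descent inequality is also a known device: Jin et al.~\cite{jin} use it for normalized momentum and Liu et al.~\cite{liu} for normalized STORM, both under affine variance. Subdividing the segment is the first step of Chen et al.~\cite{chen}, who continue with an integral reformulation and a differential inequality. For short steps, Lemma~\ref{lem:segment} makes this continuation unnecessary. The freedom to trade $L_0$ against $L_1$ for power functions appears in Vankov et al.~\cite{vankov}. From~\cite{ufh} we take the trajectory bound and Young's inequality with a horizon-dependent slope, which we apply once, to the assumption itself.

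\textbf{Potentials for momentum estimators.} The original analysis of STORM~\cite{storm} uses the squared estimator error as a potential, and He et al.~\cite{he} use other powers of the error for normalized methods with heavy-tailed noise. Lemma~\ref{lem:huber} follows this pattern with Huber's function~\cite{huber}. Applying a concave function to a conditional second moment is a classical technique in martingale inequalities~\cite{burkholder}.

\section{Preliminaries}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $[x,y]$ for the segment from $x$ to $y$, and we set $v/\|v\|:=0$ for $v=0$. For a function $X$ of one oracle sample, with the query points held fixed, let $\|X\|_\xi:=(\E_\xi\|X\|^2)^{1/2}$.

\textbf{Problem Formulation.} The objective in~\eqref{eq:problem} is assumed bounded below. We put $\Delta:=f(x^0)-\inf f$ and $\sigma_0:=\|\nabla f(x^0;\xi)-\nabla f(x^0)\|_\xi$. Each method draws independent samples, takes $T=K+1\ge1$ steps, and returns $\widehat x$ chosen uniformly among $x^0,\dots,x^K$.

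\textbf{Assumptions.} There is one condition on the noise and one on smoothness.

\begin{assumption}[\BG\ oracle]\label{as:noise}
There are $B,G\ge0$ such that, for all $x$,
\[
\E_\xi\nabla f(x;\xi)=\nabla f(x),\qquad
\|\nabla f(x;\xi)-\nabla f(x)\|_\xi^2\le B^2\|x-x^0\|^2+G^2 .
\]
\end{assumption}

To state all the smoothness conditions together, let
\[
F(x):=\nabla f(x)\ \text{ for }\NM,\qquad F(x):=\nabla f(x;\xi)\ \text{ for }\NS .
\]
In both cases $\E_\xi F=\nabla f$.

\begin{assumption}[Smoothness of $F$]\label{as:smooth}
There are $L_0,L_1\ge0$ and $\alpha\in(0,1]$ such that, for all $x,y$,
\[
\|F(y)-F(x)\|_\xi\le\ell(x,y)\,\|y-x\|,\qquad
\ell(x,y):=\Big\|L_0+L_1\max_{z\in[x,y]}\|F(z)\|^\alpha\Big\|_\xi .
\]
\end{assumption}

For $\NM$, this is $L_0$-smoothness when $L_1=0$ and the class $\Lsym(\alpha)$ when $L_1>0$. For $\NS$, it is mean-square smoothness with constant $L=L_0$ when $L_1=0$ and the class $\E\Lsym(\alpha)$ when $L_1>0$. These are the four smoothness assumptions of~\cite{ufh}. When $L_1>0$, we make explicit how the definition is read: $F$ is continuous along segments, so that the maximum exists, and $\ell(x,y)$ is finite.\footnote{For nonrandom $F$, both properties follow once the maximum exists. For random $F$, finiteness has to be part of the definition. On $\R$, draw an integer $n\ge1$ with probability proportional to $n^{-2}$. Add to $f'$ a continuous $1/n$-periodic train of bumps of height $n^{1/\alpha}$ that fills a fraction $n^{-2/\alpha}$ of each period, with uniformly random sign and shift. This oracle is unbiased with variance at most $1$, yet $\ell(x,y)=\infty$ for $x\ne y$. Allowing infinite values would therefore admit every $C^1$ function with arbitrary $L_0,L_1>0$, and the guarantees would fail already for $T=1$.}

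We use the following pairs in~\eqref{eq:ab}. If $L_1=0$ or $\alpha=1$, we take $(a,b)=(L_0,L_1)$. Otherwise, for any $\lambda>0$, we may take
\begin{equation}\label{eq:tangent}
(a,b)=(a_\lambda,L_1\lambda),\qquad a_\lambda:=L_0+c_\alpha L_1\lambda^{-p},\qquad
p:=\frac{\alpha}{1-\alpha},\quad c_\alpha:=(1-\alpha)\alpha^p,
\end{equation}
because $\max_{t\ge0}(t^\alpha-\lambda t)=c_\alpha\lambda^{-p}$.

\section{Normalized Momentum under \texorpdfstring{\BG}{BG-0}}
For $\gamma>0$ and $\eta\in(0,1]$, the method starts from $v^0=\nabla f(x^0;\xi^0)$, so that $N=1$, and iterates
\begin{equation}\label{eq:nsgdm}
\NM:\qquad x^{k+1}=x^k-\gamma\frac{v^k}{\|v^k\|},\qquad
v^{k+1}=(1-\eta)v^k+\eta\nabla f(x^{k+1};\xi^{k+1}).
\end{equation}

\begin{theorem}[$\NM$ under \BG]\label{thm:nsgdm}
Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold, and run~\eqref{eq:nsgdm} with $\eta=T^{-2/3}$ and $\gamma=\gamma_0T^{-5/6}$. Then
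\begin{equation}\label{eq:nsgdm-bound}
\E\|\nabla f(\widehat x)\|\le C\left[\Big(\frac{\Delta}{\gamma_0}+\frac52a\gamma_0+\frac{2}{\sqrt3}B\gamma_0\Big)T^{-1/6}+2(\sigma_0+G)T^{-1/3}\right]
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{$L_0$-smooth case.} Any $\gamma_0>0$, with $C=1$ and $a=L_0$.
\item \textbf{$\Lsym(\alpha)$, $\alpha\in(0,1)$.} Any $0<\gamma_0\le1$, with $C=6/5$ and $a=L_0+c_\alpha L_1(24L_1)^p$.
\item \textbf{$\Lsym(1)$.} Any $0<\gamma_0\le1/(8L_1)$, with $C=2$ and $a=L_0$.
\end{enumerate}
The SFO complexity is $\Ocal(\varepsilon^{-6})$ in all three cases.
\end{theorem}

\textbf{Discussion on Theorem~\ref{thm:nsgdm}.} The proof is in Appendix~\ref{app:nsgdm}.

\noindent\textbullet\ \textit{Comparison with the original statement.} The schedule and the ranges of $\gamma_0$ agree with \cite[Theorem~1]{ufh}, and the remainder is $\Ocal((\sigma_0+G)T^{-1/3})$ in both. The coefficients of $T^{-1/6}$ are as follows, with ours rounded up.
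\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Case & In~\cite{ufh} & In~\eqref{eq:nsgdm-bound}\\
\midrule
(i) & $2\Delta/\gamma_0+(18L_0+2B)\gamma_0$ & $\Delta/\gamma_0+(2.5L_0+1.2B)\gamma_0$\\
(ii) & $2\Delta/\gamma_0+(\Lambda_\alpha+2B)\gamma_0$ & $1.2\Delta/\gamma_0+(3a+1.4B)\gamma_0$\\
(iii) & $2\Delta/\gamma_0+32L_1\Delta+(36L_0+4B)\gamma_0$ & $2\Delta/\gamma_0+(5L_0+2.4B)\gamma_0$\\
\bottomrule
\end{tabular}
\end{center}
The definition in \cite[Appendix~B]{ufh} gives $\Lambda_\alpha\ge4(K_0+c_\alpha8^pK_1^{1+p})$, where $K_0\ge L_0$ and $K_1\ge3^\alpha L_1$. Since $\alpha(1+p)=p$, we get $\Lambda_\alpha\ge4a$. Our coefficient is therefore the smaller one in every row.

\noindent\textbullet\ \textit{Why the rate does not depend on $\alpha$.} Smoothness enters~\eqref{eq:master} through $a\gamma/\eta$ and $\rho=b\gamma/\eta$. The first quantity already forces $\gamma/\eta\to0$, so any fixed slope $b$ is affordable.

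\section{Normalized STORM under \texorpdfstring{\BG}{BG-0}}
Now $v^0$ is the mean of $N$ independent stochastic gradients at $x^0$, and
\begin{equation}\label{eq:nstorm}
\NS:\quad x^{k+1}=x^k-\gamma\frac{v^k}{\|v^k\|},\quad
v^{k+1}=\nabla f(x^{k+1};\xi^{k+1})+(1-\eta)\big(v^k-\nabla f(x^k;\xi^{k+1})\big).
\end{equation}

\noindent\textbf{Parameter schedules.} The three schedules of~\cite{ufh} are instances of one formula. For $\gamma_0>0$ and $\eta_0\in(0,1]$, set
\begin{equation}\label{eq:schedule}
\theta=\frac1{4+\alpha},\qquad \eta=\eta_0T^{-4\theta},\qquad
\gamma=\gamma_0T^{-(3+\alpha)\theta},\qquad N=\big\lceil T^{2(1-\alpha)\theta}\big\rceil .
\end{equation}
Under mean-square smoothness, put $\alpha=0$ in~\eqref{eq:schedule}. For $\alpha\in\{0,1\}$, put $\eta_0=1$.

\begin{theorem}[$\NS$ under \BG]\label{thm:nstorm}
Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold, and run~\eqref{eq:nstorm} with the schedule~\eqref{eq:schedule}.
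\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Mean-square smoothness.} For any $\gamma_0>0$,
\[
\E\|\nabla f(\widehat x)\|\le\Big(\frac\Delta{\gamma_0}+2\sigma_0+\frac52L\gamma_0+\frac2{\sqrt3}B\gamma_0\Big)T^{-1/4}+2GT^{-1/2}.
\]
\item \textbf{$\E\Lsym(\alpha)$, $\alpha\in(0,1)$.} For any $\lambda_0>0$ with $8L_1\lambda_0\gamma_0\le\eta_0$,
\[
\E\|\nabla f(\widehat x)\|\le\Big(\frac{2\Delta}{\gamma_0}+\frac{4\sigma_0}{\eta_0}+4\sqrt{\eta_0}\,(G+B\gamma_0)+\frac{5\gamma_0}{\sqrt{\eta_0}}\,a_{\lambda_0}\Big)T^{-1/(4+\alpha)}.
\]
\item \textbf{$\E\Lsym(1)$.} For any $0<\gamma_0\le1/(8L_1)$,
\[
\E\|\nabla f(\widehat x)\|\le\Big(\frac{2\Delta}{\gamma_0}+4\sigma_0+\frac4{\sqrt3}B\gamma_0\Big)T^{-1/5}+(5L_0\gamma_0+4G)T^{-2/5}.
\]
\end{enumerate}
The respective SFO complexities are $\Ocal(\varepsilon^{-4})$, $\Ocal(\varepsilon^{-(4+\alpha)})$ and $\Ocal(\varepsilon^{-5})$.
\end{theorem}

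\textbf{Discussion on Theorem~\ref{thm:nstorm}.} The proof is in Appendix~\ref{app:nstorm}.

\noindent\textbullet\ \textit{Comparison with the original statement.} Part (i) is \cite[Theorem~2(i)]{ufh} with $2B$ reduced to $2B/\sqrt3$.

In part (ii), the hypotheses of~\cite{ufh} include $2^{3+\alpha/2}\,2^{(2-\alpha)/(1-\alpha)}L_1\lambda_0\gamma_0\le\eta_0$, which implies ours. The bound there has $4,8,8,16\Phi_\alpha$ in place of our $2,4,4,5a_{\lambda_0}$. By \cite[Appendix~C]{ufh}, $16\Phi_\alpha\ge10(K_0+c_\alpha L_\alpha\lambda_0^{-p})$ with $K_0\ge L_0$ and $L_\alpha\ge L_1$, so $16\Phi_\alpha\ge10a_{\lambda_0}$.

In part (iii), \cite{ufh} requires the stronger condition $\gamma_0\le(16\sqrt{2e^{3/4}}L_1)^{-1}$ and has $4,8,10,23,10$ in place of our $2,4,4/\sqrt3,5,4$.

\noindent\textbullet\ \textit{Where the exponent $4+\alpha$ comes from.} To make~\eqref{eq:master} of order $\varepsilon$ when $B>0$, we take $\gamma T\asymp\varepsilon^{-1}$ and $\eta\asymp\varepsilon^4$. The largest allowed slope is $b\asymp\eta/\gamma$, and by~\eqref{eq:tangent} it costs an intercept $a\asymp(\gamma/\eta)^p$. Solving $a\gamma/\sqrt\eta\asymp\varepsilon$ gives $\gamma\asymp\varepsilon^{3+\alpha}$, that is, $T\asymp\varepsilon^{-(4+\alpha)}$.

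\section{Conclusion}
The six guarantees of~\cite{ufh} are instances of the single bound~\eqref{eq:master}, in which the smoothness class appears only through an affine majorant of $L_0+L_1t^\alpha$. As in~\cite{ufh}, the optimality of the orders $\varepsilon^{-6}$ and $\varepsilon^{-4}$ comes from the separate lower bounds of~\cite{fazla}. We do not address the question, raised in~\cite{ufh}, of whether the order $\varepsilon^{-(4+\alpha)}$ can be improved.

\appendix
\section{Proof of the Master Bound}\label{app:master}
Let $\beta:=1-\eta$. We write $\E_k$ for expectation conditional on the samples used in $v^0,\dots,v^k$. These samples also determine $x^{k+1}$. For a sequence $y_0,\dots,y_K$, let $\bar y:=\frac1T\sum_{k=0}^K\E y_k$.

\subsection{Auxiliary inequalities}

\begin{lemma}[Lipschitz constant on a short segment]\label{lem:segment}
Let Assumption~\ref{as:smooth} and~\eqref{eq:ab} hold. If $b\|y-x\|\le\rho<1$, then
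\[
\ell(x,y)\le\frac{a+b\|F(x)\|_\xi}{1-\rho}.
\]
\end{lemma}

\begin{proof}
If $L_1=0$, then $\ell(x,y)=L_0\le a$. Otherwise, put $\ell=\ell(x,y)$ and $M=\max_{z\in[x,y]}\|F(z)\|$. Take equally spaced points $x=z_0,\dots,z_n=y$. Each piece has $\ell(z_{i-1},z_i)\le\ell$, so the triangle inequality and Minkowski's inequality give
\[
\Big\|\max_i\|F(z_i)\|\Big\|_\xi\le\|F(x)\|_\xi+\sum_{i=1}^n\|F(z_i)-F(z_{i-1})\|_\xi\le\|F(x)\|_\xi+\ell\|y-x\|.
\]
As $n\to\infty$ through powers of two, the left side increases to $\|M\|_\xi$. By~\eqref{eq:ab},
\[
\ell\le a+b\|M\|_\xi\le a+b\|F(x)\|_\xi+\rho\ell .
\]
Since $\ell$ is finite, we can subtract $\rho\ell$.
\end{proof}

\begin{lemma}[Averaged error recursion]\label{lem:huber}
Let $u_k,r_k\ge0$ be adapted and integrable, and let $s_k\ge0$ be constants with $\frac1T\sum_{k=0}^Ks_k^2\le S^2$, where $S\ge0$. If
\begin{equation}\label{eq:recursion}
\big(\E_ku_{k+1}^2\big)^{1/2}\le\big(\beta^2u_k^2+s_{k+1}^2\big)^{1/2}+r_k\qquad(0\le k<K),
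\end{equation}
then
\[
\bar u\le\frac{\E u_0}{\eta T}+\frac S{\sqrt\eta}+\frac{\bar r}\eta .
\]
\end{lemma}

\begin{proof}
For $\tau>0$, let $h(t)=\int_0^t\min\{z/\tau,1\}\,dz$ on $t\ge0$. This function is increasing, convex and $1$-Lipschitz, and $t-\tau/2\le h(t)\le\min\{t,t^2/(2\tau)\}$. Since $h'(t)/t$ is nonincreasing, $t\mapsto h(\sqrt t)$ is concave, and hence subadditive. Jensen's inequality and~\eqref{eq:recursion} give
\[
\E_kh(u_{k+1})\le h\big((\E_ku_{k+1}^2)^{1/2}\big)\le h(\beta u_k)+h(s_{k+1})+r_k\le\beta h(u_k)+\frac{s_{k+1}^2}{2\tau}+r_k .
\]
Let $H=\frac1T\sum_{k=0}^K\E h(u_k)$. Summing expectations over $k<K$ yields $H\le\E u_0/T+\beta H+S^2/(2\tau)+\bar r$. Therefore
\[
\bar u\le\frac\tau2+H\le\frac\tau2+\frac{S^2}{2\tau\eta}+\frac{\E u_0}{\eta T}+\frac{\bar r}\eta ,
\]
and it remains to take the infimum over $\tau$.
\end{proof}

\subsection{One bound for both methods}

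\begin{theorem}[Master bound]\label{thm:master}
Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold, and let $a,b\ge0$ satisfy~\eqref{eq:ab}. If $\gamma>0$, $\eta\in(0,1]$ and $\rho:=b\gamma/\eta<1/4$, then~\eqref{eq:master} holds for $\NM$ with $\nu=1$ and for $\NS$ with $\nu=1/2$.
\end{theorem}

\begin{proof}
Put $g_k=\|\nabla f(x^k)\|$, $e_k=v^k-\nabla f(x^k)$, $u_k=\|e_k\|$ and $\kappa=1/(1-\rho)$. Then $\bar g=\E\|\nabla f(\widehat x)\|$, and $\E u_0\le\sigma_0/\sqrt N$ by independence. Since $\|x^k-x^0\|\le k\gamma$, the noise at $x^k$ has root mean square at most $q_k:=G+B\gamma k$. From $\sum_{k<T}k^2\le T^3/3$ we get
\[
\bar q\le\Big(\frac1T\sum_{k=0}^Kq_k^2\Big)^{1/2}\le Q:=G+\frac{B\gamma T}{\sqrt3}.
\]

\medskip\noindent\textbf{Step 1: descent.}
We have $\|F(x^k)\|_\xi=g_k$ for $\NM$ and $\|F(x^k)\|_\xi\le g_k+q_k$ for $\NS$. As $b\gamma=\rho\eta\le\rho$, Lemma~\ref{lem:segment} gives
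\begin{equation}\label{eq:w}
\gamma\,\ell(x^k,x^{k+1})\le w_k:=
\begin{cases}
\kappa\,(a\gamma+\rho\eta g_k)&\text{for }\NM,\\
\kappa\,(a\gamma+\rho\eta g_k+\rho\eta q_k)&\text{for }\NS.
\end{cases}
\end{equation}
By Jensen's inequality, $\nabla f=\E_\xi F$ is then $(w_k/\gamma)$-Lipschitz on $[x^k,x^{k+1}]$. In particular $g_{k+1}\le g_k+w_k$, so each $g_k$ is a bounded random variable and all expectations below are finite. Also $\langle\nabla f(x^k),v^k/\|v^k\|\rangle\ge\|v^k\|-u_k\ge g_k-2u_k$. Integrating $\nabla f$ along the step, we obtain
\[
f(x^{k+1})\le f(x^k)-\gamma(g_k-2u_k)+\tfrac12\gamma w_k .
\]
Summing over $k=0,\dots,K$ gives
\begin{equation}\label{eq:descent}
\bar g\le\frac\Delta{\gamma T}+2\bar u+\frac{\bar w}2 .
\end{equation}

\medskip\noindent\textbf{Step 2: estimator error.}
Let $\zeta=\nabla f(x^{k+1};\xi^{k+1})-\nabla f(x^{k+1})$, and let $D=F(x^{k+1})-F(x^k)$, evaluated at $\xi^{k+1}$. Then $\E_k\zeta=0$, $\E_k\|\zeta\|^2\le q_{k+1}^2$ and $\E_k\|D\|^2\le w_k^2$.

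For $\NM$, the update reads $e_{k+1}=(\beta e_k+\eta\zeta)-\beta D$. Hence~\eqref{eq:recursion} holds with $s_k=\eta q_k$ and $r_k=w_k$, and we may take $S=\eta Q$.

For $\NS$, it reads $e_{k+1}=\beta e_k+[\eta\zeta+\beta(D-\E_kD)]$. The bracket is conditionally centered, so
\[
\E_ku_{k+1}^2\le\beta^2u_k^2+(\eta q_{k+1}+w_k)^2 .
\]
Put $s_k=\kappa(a\gamma+\eta q_k)$ and $r_k=\kappa\rho\eta g_k$. Since $1+\kappa\rho=\kappa$ and $q_k\le q_{k+1}$, we have $\eta q_{k+1}+w_k\le s_{k+1}+r_k$. The triangle inequality in $\R^2$ now gives~\eqref{eq:recursion}, and we may take $S=\kappa(a\gamma+\eta Q)$.

\medskip\noindent\textbf{Step 3: stationarity bound.}
Write $A=a\gamma/\eta^\nu$ and $P=\sqrt\eta\,Q$. For either method, Lemma~\ref{lem:huber} and~\eqref{eq:w}, with $\eta\le1\le\kappa$, give
\[
\bar u\le\frac{\sigma_0}{\eta T\sqrt N}+\kappa(A+P+\rho\bar g),\qquad
\bar w\le\kappa(A+\rho P+\rho\bar g).
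\]
Insert these in~\eqref{eq:descent} and multiply by $1-\rho$:
\[
(1-\rho)\bar g\le\frac\Delta{\gamma T}+\frac{2\sigma_0}{\eta T\sqrt N}+2P+\frac52A+\frac\rho2\,(P+5\bar g).
\]
If $\bar g\le P$, then~\eqref{eq:master} is immediate. Otherwise the last term is at most $3\rho\bar g$, and moving it to the left proves~\eqref{eq:master}.
\end{proof}

\section{Proofs of the Rates}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:nsgdm}}\label{app:nsgdm}
With $\nu=N=1$, $\eta=T^{-2/3}$ and $\gamma=\gamma_0T^{-5/6}$, the right side of~\eqref{eq:master} equals the bracket in~\eqref{eq:nsgdm-bound}, and $\rho=b\gamma_0T^{-1/6}\le b\gamma_0$. In cases (i) and (iii), take $(a,b)=(L_0,L_1)$, so that $\rho=0$ and $\rho\le1/8$, respectively. In case (ii), take~\eqref{eq:tangent} with $\lambda=1/(24L_1)$, so that $\rho\le1/24$. In each case $(1-4\rho)^{-1}\le C$. The method makes $T$ oracle calls, which gives the complexity. \qed

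\subsection{Proof of Theorem~\ref{thm:nstorm}}\label{app:nstorm}
The schedule~\eqref{eq:schedule} satisfies
\[
\gamma T=\gamma_0T^\theta,\qquad \eta T\sqrt N\ge\eta_0T^\theta,\qquad
\frac\gamma{\sqrt\eta}=\frac{\gamma_0}{\sqrt{\eta_0}}T^{-(1+\alpha)\theta},\qquad
\rho=\frac{b\gamma_0}{\eta_0}T^{(1-\alpha)\theta}.
\]
The right side of~\eqref{eq:master} with $\nu=1/2$ is therefore at most
\[
\Big(\frac\Delta{\gamma_0}+\frac{2\sigma_0}{\eta_0}+\frac{2\sqrt{\eta_0}}{\sqrt3}B\gamma_0+\frac{5\gamma_0}{2\sqrt{\eta_0}}\,aT^{-\alpha\theta}\Big)T^{-\theta}+2\sqrt{\eta_0}\,GT^{-2\theta}.
\]
In case (i), take $(a,b)=(L,0)$, so that $\rho=0$. In case (ii), take~\eqref{eq:tangent} with $\lambda=\lambda_0T^{-(1-\alpha)\theta}$, so that $a_\lambda T^{-\alpha\theta}\le a_{\lambda_0}$ and $\rho=L_1\lambda_0\gamma_0/\eta_0\le1/8$. In case (iii), take $(a,b)=(L_0,L_1)$, so that $\rho=L_1\gamma_0\le1/8$. Dividing by $1-4\rho$ gives the three bounds. The method makes $N+2K\le3T$ oracle calls, which gives the complexities. \qed

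\subsection{Recovery of bounded variance and deterministic rates}
Fix any pair $(a,b)$ satisfying~\eqref{eq:ab}, let $N=1$, and choose $\gamma_0>0$ with $b\gamma_0\le1/8$. Each schedule below has $\rho\le1/8$, so the stated rate can be read off from~\eqref{eq:master} in every smoothness regime.
\begin{center}
\begin{tabular}{@{}llccc@{}}
\toprule
Noise & Method & $\eta$ & $\gamma$ & $\E\|\nabla f(\widehat x)\|$\\
\midrule
$B=0$ & $\NM$ & $T^{-1/2}$ & $\gamma_0T^{-3/4}$ & $\Ocal(T^{-1/4})$\\
$B=0$ & $\NS$ & $T^{-2/3}$ & $\gamma_0T^{-2/3}$ & $\Ocal(T^{-1/3})$\\
$B=G=0$ & either & $1$ & $\gamma_0T^{-1/2}$ & $\Ocal(T^{-1/2})$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
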